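\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Complexity Transition for Random Majority Rule\\ Belief Evolution in Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the final beliefs in a social network can be predicted when, in every round, each agent independently applies the majority rule with probability $p$. The networks are undirected and unweighted, with degrees at most $\Delta$. On such networks, synchronous updating and one-at-a-time updating both settle in polynomial time. We show that independent random updating can instead carry out any polynomial-space computation. For every fixed rational $p$ with $p(1-p)\ge C(\ln\Delta)/\Delta$, predicting the outcome is PSPACE-complete, even under the promise that one particular consensus is reached with high probability. Convergence can then take $2^{\Omega(n)}$ rounds on $n$ agents. In contrast, for $p\le c(\ln\Delta)^{1/3}/\Delta$, every such network converges in at most $n\Delta/(2p)$ expected rounds. Here $c$ and $C$ are absolute constants. This locates the onset of hardness within a factor $O((\log\Delta)^{2/3})$ and answers a question of Penna and Viennot.
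\end{abstract}

\section{Introduction}

Two questions arise whenever agents revise their beliefs by listening to each other. Will the revisions stop? If so, what will the agents believe in the end?

Zhou \cite{Zhou} raised both questions for the majority rule. He argued for a model in which each agent decides at random, in every round, whether to reconsider her belief, and proved that this process converges on every finite network. In this paper, we take up the second question.

When social ties are mutual, there is good reason to expect an easy answer. If agents move one at a time, every change of belief reduces the number of disagreeing ties. If all agents move at once, another energy function forces a cycle of length at most two after polynomially many rounds \cite{GO,GFP}. Either process can therefore be predicted by simulation. The known PSPACE-hardness results for the majority rule use directed ties \cite{CLPT}, or an update schedule designed together with the network \cite{GMST}.

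We show that neither is needed. Let every agent be active independently with the same probability $p$, and let all degrees be at most $\Delta$. If $p(1-p)\ge C(\ln\Delta)/\Delta$, then an undirected network can reliably run any polynomial-space computation and announce the answer by reaching a consensus on it (Theorem~\ref{main}). This covers every fixed $0<p<1$ with a constant degree bound. In the same range, convergence can take $2^{\Omega(n)}$ rounds (Theorem~\ref{slow}).

The condition on $p$ is close to optimal at its lower end. Penna and Viennot \cite{PV} proved fast convergence for $p<1/\Delta$ and slow convergence for $p=\Delta^{-\alpha}$ with $\alpha<1/3$. They asked whether slow convergence occurs for every $\alpha<1$, and Theorem~\ref{slow} says that it does. However, $1/\Delta$ is not the order of the transition. We prove that convergence stays fast up to $p=c(\ln\Delta)^{1/3}/\Delta$ (Theorem~\ref{fast}).

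\section{Random Belief Evolution in Social Networks}

A \emph{network} is a finite simple undirected graph. Its $n$ vertices are \emph{agents} and its edges are \emph{ties}. We write $b\sim a$ if $b$ is a neighbor of $a$, and $d(a)$ for the number of neighbors of $a$, not counting herself. A \emph{profile} $P$ assigns a belief $P(a)\in\{0,1\}$ to every agent. It is a \emph{consensus} if it is constant.

\begin{definition}[Majority rule]
An agent $a$ is \emph{unstable} in $P$ if her disagreeing neighbors outnumber her agreeing neighbors by at least two. Put $m_a(P)=1-P(a)$ if $a$ is unstable, and $m_a(P)=P(a)$ otherwise. A profile with no unstable agent is an \emph{equilibrium}.
\end{definition}

This is the rule of \cite{Zhou}: the agent counts her own vote and keeps her belief when the vote is even. The function $m_a$ is monotone, it treats $0$ and $1$ symmetrically, and
\begin{equation}\label{clear}
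m_a(P)=x\quad\text{whenever at least $d(a)/2+1$ neighbors of $a$ hold $x$.}
\end{equation}

\begin{definition}[Random asynchronous evolution]
Let $0<p<1$ and $q=1-p$. In each round $t=0,1,\dots$, each agent is \emph{active} with probability $p$, all choices being independent. Starting from a given profile $X_0$, put $X_{t+1}(a)=m_a(X_t)$ if $a$ is active in round $t$, and $X_{t+1}(a)=X_t(a)$ otherwise.
\end{definition}

Let $\tau$ be the first time at which $X_t$ is an equilibrium. It is almost surely finite from every initial profile \cite{Zhou}. Since there are finitely many profiles, $\E\tau$ is finite too.

\begin{definition}[Prediction]
Fix $p$ and $\Delta$. An instance of \textup{\textsc{Prediction}}$(p,\Delta)$ consists of a network with degrees at most $\Delta$, a profile $X_0$ and an agent $a$. It is promised that $\Pr(X_\tau(a)=x)\ge2/3$ for some $x\in\{0,1\}$. The task is to find $x$.
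\end{definition}

Complexity classes are understood as classes of promise problems.

\begin{example}
The following observation from \cite{PV} shows the effect of simultaneous moves. In a large complete bipartite network, let a fraction $1/(2-p)$ of the left side hold $1$, and let the same fraction of the right side hold $0$. Every active agent adopts the majority belief of the other side. After one round, the expected fraction holding $1$ on the left is $q/(2-p)=1-1/(2-p)$. Thus the two sides have exchanged roles, and the network oscillates.
\end{example}

\section{Majority Rule with Rare Activation}

We begin with the range in which prediction is easy. Let all degrees be at most $\Delta\ge2$, and put $K=p\Delta$ and $c=2^{-11}$.

If $a$ is unstable in $X_t$, let $g_a(t)\ge2$ be the number of her disagreeing neighbors minus the number of her agreeing neighbors. Let $u_a(t)$ be the number of her disagreeing neighbors who are also unstable. If $a$ is stable, put $g_a(t)=u_a(t)=0$.

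When $a$ moves, she removes $g_a(t)$ disagreements, but simultaneous moves by her neighbors can cost $pu_a(t)$ in expectation. The cost may exceed the gain in a single round. The next lemma controls it over a longer window.

\begin{lemma}\label{window}
Suppose that $1\le K\le c(\ln\Delta)^{1/3}$ and that $a$ is unstable in $X_0$. Put $w=\lfloor\sqrt\Delta\rfloor$ and
\[
U=\sum_{t<w}pu_a(t),\qquad G=\sum_{t<w}g_a(t),\qquad H=\sum_{b\sim a}\sum_{t<w}g_b(t).
\]
Then $\E U\le \E G/4+\E H/(4\Delta)$.
\end{lemma}

\begin{proof}
We may assume that $X_0(a)=0$. Note that $pw\le K/\sqrt\Delta\le1/10$. Let $\E_0$ denote expectation given that $a$ is inactive in rounds $0,\dots,w-1$, and let $\bar U,\bar G,\bar H$ be the corresponding means. Then $\bar G\le2\E G$ and $\bar H\le2\E H$. Since $U\le Kw$, we also have $\E U\le\bar U+pKw^2\le\bar U+K^2$. Hence it suffices to prove
\begin{align}
\bar U&\le \bar G/16+2^{24}K^2,\label{first}\\
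2^{27}K^2&\le \bar G/16+\bar H/(8\Delta).\label{second}
\end{align}
We work under the conditioning from now on. Agent $a$ holds $0$ throughout, so $g_a(t)$ is an increasing function of $X_t$. Also, $G\ge2$.

\emph{Proof of \eqref{first}.} For $b\sim a$ and $t<w$, let $\xi_{b,t}$ indicate that $b$ is active in round $t$, and let $I_{b,t}$ indicate that $b$ is counted in $u_a(t)$. The terms of
\[
W=\sum_{b,t}I_{b,t}(p-\xi_{b,t})
\]
are orthogonal, so $\E_0W^2=q\bar U$.

Call $(b,t)$ a \emph{drop} if $I_{b,t}=\xi_{b,t}=1$ and $b$ is inactive in rounds $t+1,\dots,w-1$. Let $V_t$ count the times $s$ with $t<s<w$ at which $a$ is unstable. Let $G_{b,t}$ be the value of $G$ when $\xi_{b,t}$ is replaced by $0$. If $I_{b,t}=\xi_{b,t}=1$, this replacement can only raise the later profiles, so $G_{b,t}\ge G$. For a drop, it raises the belief of $b$ for the rest of the window, so $G_{b,t}\ge G+2V_t$. Conditioning on all activations other than $\xi_{b,t}$, we obtain
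\begin{align*}
\E_0\bigl[\sqrt G\,I_{b,t}(p-\xi_{b,t})\bigr]
&=q\,\E_0\bigl[I_{b,t}\xi_{b,t}(\sqrt{G_{b,t}}-\sqrt G)\bigr]\\
&\ge\E_0\bigl[\mathbf 1\{(b,t)\text{ is a drop}\}\,V_t/(2\sqrt G)\bigr].
\end{align*}
The last step uses $2V_t\le G$ and $q\ge0.9$. Let $k_t$ be the minimum of $4K$ and the number of drops in round $t$. Put $A=\sum_tk_t$ and $Q=\sum_tk_tV_t$. Summing and applying the Cauchy--Schwarz inequality gives
\[
\E_0[Q/\sqrt G]\le2\E_0[\sqrt G\,W]\le2(\bar G\bar U)^{1/2}.
\]
A second application gives
\begin{equation}\label{Q}
\E_0\sqrt Q\le\bigl(\E_0[Q/\sqrt G]\;\E_0\sqrt G\bigr)^{1/2}\le(2\bar G)^{1/2}\bar U^{1/4}.
\end{equation}

Given the past, $x=\sum_bI_{b,t}\xi_{b,t}$ is binomial with mean $\mu=pu_a(t)\le K$. The expected number of drops in round $t$ is at least $0.9\mu$. Truncating at $4K$ removes at most $\max(x-4K,0)\le x(x-1)/(4K)$, whose mean is at most $\mu/4$. Thus $\E_0A\ge\bar U/2$.

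Drops occur only when $a$ is unstable, so $\sum_{s\ge t}k_s\le4K(V_t+1)$. Multiplying by $k_t$ and summing gives $A^2/2\le4K(Q+A)$, whence $A\le8K+\sqrt{8KQ}$. With \eqref{Q}, this yields
\[
\bar U\le16K+8(K\bar G)^{1/2}\bar U^{1/4}.
\]
If $\bar U>\bar G/16$, then $\bar U\le16K+32K^{1/2}\bar U^{3/4}$, and so $\bar U\le64^4K^2$. This proves \eqref{first}.

\emph{Proof of \eqref{second}.} By assumption, $\ln\Delta\ge2^{33}K^3$. If $p\bar H\ge(\ln\Delta)/8$, then $\bar H/(8\Delta)\ge(\ln\Delta)/(64K)\ge2^{27}K^2$. So suppose that $p\bar H<(\ln\Delta)/8$.

Let $B$ be the set of neighbors of $a$ who initially hold $1$. Let $X'$ be the evolution with the same activations as $X$, except that the agents of $B$ are never active. By monotonicity, $X'_t\ge X_t$. Let $S$ count the pairs $(b,t)$ with $b\in B$ and $t<w$ such that $b$ is unstable in $X'_t$.

For such a pair, $m_b(X_t)=0$. So in $X$, either $b$ is unstable at time $t$ or she has already changed her belief. The latter event has probability at most $p\sum_{s<w}\E_0g_b(s)/2$. Hence $\E_0S\le(1+pw)\bar H/2\le\bar H$.

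The process $X'$ is independent of the activations of $B$. Given $X'$, with probability $q^S$ none of the $S$ pairs is an activation. In that case $X=X'$ throughout the window, and $a$ stays unstable. By Jensen's inequality,
\[
\bar G\ge2w\,q^{\bar H}\ge2w\,e^{-2p\bar H}\ge\Delta^{1/4}\ge(\ln\Delta)/4\ge2^{31}K^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{fast}
Let $\Delta\ge2$ and $p\Delta\le\max\{1,\,c(\ln\Delta)^{1/3}\}$. On every network with degrees at most $\Delta$, and from every initial profile, $\E\tau\le n\Delta/(2p)$. If $p$ is rational, then \textup{\textsc{Prediction}}$(p,\Delta)$ is in BPP.
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{total}
\sum_{a,t}\E\,pu_a(t)\le\frac12\sum_{a,t}\E g_a(t).
\end{equation}
Both sums are finite because $\E\tau$ is. If $K\le1$, then \eqref{total} holds term by term. Otherwise, fix $a$ and select successive disjoint windows of length $w$, each starting at the first available time at which $a$ is unstable. Outside these windows, $u_a(t)=0$. Lemma~\ref{window} and the strong Markov property give
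\[
\sum_t\E\,pu_a(t)\le\frac14\sum_t\E g_a(t)+\frac1{4\Delta}\sum_{b\sim a}\sum_t\E g_b(t).
\]
Summing over $a$ proves \eqref{total}.

Let $\Phi_t$ be the number of disagreeing ties in $X_t$. If $S$ is the set of agents who change belief in round $t$, then $\Phi_{t+1}-\Phi_t$ is at most $-\sum_{a\in S}g_a(t)$ plus twice the number of disagreeing ties inside $S$. Therefore
\[
\E[\Phi_t-\Phi_{t+1}]\ge p\sum_a\E[g_a(t)-pu_a(t)].
\]
Summing over $t$ and using \eqref{total}, we get $n\Delta/2\ge\Phi_0\ge\frac p2\sum_{a,t}\E g_a(t)\ge p\,\E\tau$.

Finally, a simulation of $\lceil10n\Delta/p\rceil$ rounds returns the promised belief with probability at least $2/3-1/20$. A majority vote over repetitions gives a BPP algorithm.
\end{proof}

\section{Planned Belief Evolution in Sparse Networks}

To compute with a network, we will prescribe what each agent should do whenever she is active. With bounded degrees, some agents will inevitably deviate. This section shows that their mistakes do not spread if the network is locally sparse. Throughout the section, $\Delta\ge\max\{100,1/p\}$ is an integer that bounds the degrees.

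\begin{definition}[Plan]
A \emph{plan} assigns a value $\sigma_t(a)\in\{0,1,*\}$ to every agent and round, where $*$ means ``unspecified''. Its \emph{ideal evolution} starts at $Y_0=X_0$. It has $Y_{t+1}(a)=\sigma_t(a)$ if $a$ is active in round $t$, and $Y_{t+1}(a)=Y_t(a)$ otherwise. If $\sigma_t(a)\ne*$, the \emph{surplus} of $a$ at time $t$ is
\[
|\{b\sim a:Y_t(b)=\sigma_t(a)\}|-d(a)/2.
\]
The plan is \emph{robust} if each surplus is at least $40$ with probability at least $1-\Delta^{-20}$.
\end{definition}

In the ideal evolution, different agents are independent. This makes robustness easy to check.

\begin{definition}[Sparsity]
A network is \emph{$k$-sparse} if every set of $j\le k$ agents spans at most $3j/2$ ties.
\end{definition}

Put $T=\Delta^2$. \emph{Epoch} $j$ consists of the rounds $jT\le t<(j+1)T$. Fix a last epoch $J\ge1$. A \emph{cell} is a pair $(a,j)$ with $0\le j\le J$. Cells $(a,j)$ and $(b,j')$ are \emph{adjacent} if $a\sim b$ and $|j-j'|\le1$.

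\begin{lemma}\label{reliable}
Let $\kappa\ge1$ be an integer, and let $\sigma$ be a robust plan on a $6\Delta^2\kappa$-sparse network. With probability at least $1-n(J+1)2^{-\kappa}$, there is a set $Z$ of cells with the following properties.
\begin{itemize}
\item[(a)] For every $j$, no nonempty subset of $\{a:(a,j)\in Z\}$ induces a graph of minimum degree at least $4$.
\item[(b)] If $(a,j)\notin Z$, then $m_a(X_t)=\sigma_t(a)$ for every $t$ in epoch $j$ with $\sigma_t(a)\ne*$.
\item[(c)] If $(a,j)\notin Z$ and $j\ge1$, then all but at most $32$ neighbors $b$ of $a$ are active at least once in epoch $j-1$ and satisfy $(b,j-1),(b,j)\notin Z$.
\end{itemize}
\end{lemma}

\begin{proof}
Call an agent \emph{stale} for epoch $j$ if $j\ge1$ and she is never active in epoch $j-1$. Call $(a,j)$ \emph{unlucky} if one of the following holds:
\begin{itemize}
\item $a$ has more than $18$ stale neighbors;
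\item for some $t$ in epoch $j$ with $\sigma_t(a)\ne*$, fewer than $d(a)/2+15$ non-stale neighbors $b$ have $Y_t(b)=\sigma_t(a)$.
\end{itemize}
Start with the unlucky cells, and repeatedly add any cell adjacent to at least $15$ cells already present. Let $Z$ be the resulting set. Property (c) holds since $18+14=32$.

We prove (b) by induction on $t$. If $(a,j)\notin Z$, then at least $d(a)/2+1$ non-stale neighbors $b$ have $Y_t(b)=\sigma_t(a)$ and have no cell of $Z$ in epochs $j-1$ and $j$. The last activation $s<t$ of such a neighbor lies in one of these epochs. By induction, $X_t(b)=m_b(X_s)=\sigma_s(b)=Y_t(b)$. If $j=0$ and she has not been active, then $X_t(b)=Y_t(b)$ trivially. Now \eqref{clear} gives (b).

For (a), it suffices that every connected component of $Z$ has fewer than $\kappa$ cells. Indeed, sparsity excludes a subgraph of minimum degree $4$ on so few agents.

We claim that any given set $S$ of at most $3\Delta\kappa$ cells is entirely unlucky with probability at most $\Delta^{-4|S|}$. Fix $j$ and let $A=\{a:(a,j)\in S\}$. Call an agent \emph{shared} if she has at least two neighbors in $A$, and count the pairs $a\sim b$ with $a\in A$ and $b$ shared. At most $3|A|$ pairs have $b\in A$. If there are $r$ shared agents outside $A$, then the number $x$ of remaining pairs satisfies $2r\le x\le\frac32(|A|+r)$, by sparsity. Hence $x\le6|A|$. So at least half of the agents in $A$ have at most $18$ shared neighbors.

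For such an agent $a$, consider the following event: either an unshared neighbor of $a$ is stale, or for some $t$ in epoch $j$ with $\sigma_t(a)\ne*$, fewer than $d(a)/2+15$ of her unshared neighbors have $Y_t(b)=\sigma_t(a)$. This event occurs if $(a,j)$ is unlucky. Since $15+18\le40$, its probability is at most
\[
\Delta q^T+T\Delta^{-20}\le\Delta e^{-\Delta}+\Delta^{-18}\le\Delta^{-16}.
\]
It is determined by the activations of her unshared neighbors in epochs $j-1$ and $j$. Restricting $j$ to the parity that is more frequent in $S$, we obtain at least $|S|/4$ independent events. The claim follows.

Now build $Z$ one cell at a time, taking the unlucky cells first. Each cell has at most $3\Delta$ adjacent cells. So if a component ever reaches size $\kappa$, then at the first such moment it is a connected set $W$ with $\kappa\le|W|\le3\Delta\kappa$. Put $A_j=\{a:(a,j)\in W\}$. By sparsity, the number of adjacent pairs in $W$ is at most
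\[
\sum_j\tfrac32|A_j|+\sum_j3(|A_j|+|A_{j+1}|)\le7.5|W|.
\]
Every cell of $W$ that is not unlucky is adjacent to $15$ earlier cells of $W$. Hence at least half of $W$ is unlucky. There are at most $n(J+1)(3e\Delta)^i$ connected sets of $i$ cells. Thus the probability that such a $W$ exists is at most
\[
n(J+1)\sum_{i\ge\kappa}(3e\Delta)^i\,2^i\,\Delta^{-2i}\le n(J+1)2^{-\kappa}.\qedhere
\]
\end{proof}

The next lemma removes the remaining mistakes from a cohesive group.

\begin{lemma}\label{lock}
Suppose that (a)--(c) hold. Let $S$ be a set of agents who are planned $1$ throughout epoch $J-1$, such that every $a\in S$ has at least $d(a)/2+40$ neighbors in $S$. Then all of $S$ holds $1$ in the final equilibrium.
\end{lemma}

\begin{proof}
Let $S'=\{b\in S:(b,J)\notin Z,\ X_{JT}(b)=1\}$. By (b) and (c), every $a\in S$ with $(a,J)\notin Z$ has at least $d(a)/2+8$ neighbors in $S'$. By \eqref{clear}, the set $S'$ keeps belief $1$ forever, and every such $a$ holds $1$ in the final equilibrium.

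An agent $a\in S$ who finally holds $0$ must therefore have $(a,J)\in Z$. By \eqref{clear}, she also has more than $39$ neighbors in $S$ who finally hold $0$. By (a), there are no such agents.
\end{proof}

Sparsity can be arranged after a plan has been designed. A \emph{cover} of a network $N_0$ is a network with a map onto $N_0$ that takes the neighbors of each agent bijectively to the neighbors of her image. Each agent inherits the initial belief and the plan of her image. Degrees and the distributions of surpluses are unchanged, so a robust plan stays robust. We use two standard constructions.

\begin{lemma}\label{cover}
Let $N_0$ be a connected network with $n_0$ agents, and let $k\ge1$ be an integer.
\begin{itemize}
\item[(i)] For fixed $\Delta$, a connected $k$-sparse cover of $N_0$ can be constructed deterministically in time polynomial in $n_0$ and $k$.
\item[(ii)] There is a connected $k$-sparse cover with at most $1024n_0^3k$ agents.
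\end{itemize}
\end{lemma}

\begin{proof}
A component of a cover of $N_0$ is a cover, so we may ignore connectivity.

(i) We follow Margulis \cite{Mar}. The matrices $A=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a free group, and hence so do $g_i=A^iBA^{-i}$ for $1\le i\le2\Delta$. Let $\beta$ be the largest absolute row sum among the $g_i^{\pm1}$. Put $h=\lfloor\log_2k\rfloor+1$ and $R=\beta^{2h}+2$, which is polynomial in $k$.

Orient the ties of $N_0$ and color them properly with $2\Delta$ colors. The agents of the cover are the pairs $(a,x)$ with $x\in SL_2(\mathbb Z/R\mathbb Z)$. A tie $a\to b$ of color $i$ joins $(a,x)$ to $(b,xg_i)$. A cycle in the cover gives a nonempty reduced word that equals the identity modulo $R$. Over the integers this word is not the identity, so it has an entry of absolute value at least $R-1$. Its length therefore exceeds $2h$. A graph with average degree at least $3$ and girth at least $2h$ has at least $2^h>k$ vertices \cite{AHL}. So the cover is $k$-sparse.

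(ii) Take $R=1024n_0^2k$ copies of every agent, and replace the ties by independent uniform perfect matchings. Any $u\le R/2$ given pairs are all ties with probability at most $(2/R)^u$. For $j\le k$ and $u=\lfloor3j/2\rfloor+1$, the expected number of $j$-sets spanning at least $u$ ties is at most
\[
(en_0R/j)^j(2j/R)^u\le\bigl(8n_0\sqrt{j/R}\bigr)^j\le4^{-j}.
\]
These bounds sum to less than $1$.
\end{proof}

\section{Majority Rule for Universal Computation}

We now construct a robust plan that runs a computation. We first fix a convenient form for the computation.

\begin{definition}[Program]
A \emph{program} consists of a vector $z^0\in\{0,1\}^s$, sets $I_i\subseteq\{1,\dots,s\}$ and integers $1\le\rho_i\le|I_i|\le2$, for $1\le i\le s$. Each index belongs to at most two of the sets. Put $z^r_i=1$ iff $\sum_{i'\in I_i}z^{r-1}_{i'}\ge\rho_i$. Two coordinates, $\mathrm{acc}$ and $\mathrm{rej}$, are initially $0$. The program \emph{accepts at step $r_0$} if $\mathrm{rej}$ is always $0$ and $z^r_{\mathrm{acc}}=1$ exactly for $r\ge r_0$. Rejection is defined symmetrically.
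\end{definition}

Necessarily $r_0\le2^s$. For any language in PSPACE, a word can be converted in polynomial time into a program that accepts if the word is in the language and rejects otherwise. This is standard; compare \cite[Lemmas 3 and 9]{GMST}. Take a circuit for one step of a polynomial-space decider whose halting configurations are fixed and carry an accept or reject bit. Remove negations by carrying every bit with its complement. Insert copy gates so that the circuit is layered, with fan-in and fan-out at most two. Identify the output layer with the input layer, and initialize each layer with its values on the initial configuration. The input layer then runs through the successive configurations.

As an intermediate step, we allow negative influence. In a \emph{signed network}, each tie has a sign $\varepsilon_{ab}=\varepsilon_{ba}\in\{-1,1\}$ and each agent has a threshold $\theta_a$. For a plan with values in $\{0,1\}$, put $y_t(b)=\Pr(Y_t(b)=1)$, so that
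\begin{equation}\label{mean}
y_{t+1}(b)=qy_t(b)+p\sigma_t(b).
\end{equation}
The \emph{score} and the \emph{variance} of $a$ are
\[
h_t(a)=\sum_{b\sim a}\varepsilon_{ab}y_t(b)-\theta_a,\qquad v_t(a)=\sum_{b\sim a}y_t(b)(1-y_t(b)).
\]

Let $D\ge1000$ be an integer to be chosen later. Put $\ell=\lceil5/p\rceil$ and $L=4\ell$, so that $q^\ell<0.01$. A \emph{block} is a set of $2\lceil11D/(pq)\rceil$ agents with a common initial belief and a common plan. To \emph{join} two blocks with weight $x$, we place between them a $\lfloor|x|\rfloor$-regular bipartite graph whose ties have the sign of $x$. To join a block to itself, we place a regular graph inside it in the same way. These graphs exist because the block size is even and exceeds every weight used below in absolute value.

\paragraph{The clock.}
A \emph{clock} has ring blocks $C_u$, for $u\in\mathbb Z/L\mathbb Z$, and a starter block $C_\circ$. Block $C_u$ initially holds $0$ and is planned $1$ exactly in the rounds $t\equiv u\pmod L$. The starter initially holds $1$ and is always planned $0$.

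These blocks can produce any periodic signal. For every $L$-periodic real function $f$,
\begin{equation}\label{signal}
f(t)=f(0)\,y_t(C_\circ)+\sum_u\frac{f(u+1)-qf(u)}p\,y_t(C_u).
\end{equation}
Indeed, the two sides agree at $t=0$, and \eqref{mean} gives the induction step. Taking $f=1$ shows that the values $y_t$ of the blocks sum to $1$. Thus rounding all coefficients in \eqref{signal} toward zero changes the sum by at most $1$.

The clock must also drive itself, and it must do so through mutual ties. For this purpose, apply \eqref{signal} to
\[
f_u(t)=D\,\mathbf 1\{t\equiv u\}-(D/q)\,\mathbf 1\{t\equiv u+1\}.
\]
This signal exceeds $D/2$ exactly when $C_u$ is planned $1$. Moreover, its coefficients on $C_{u-1}$ and $C_{u+1}$ are \emph{equal}: both are $D/p$. Accordingly, for every $u$ we join
\begin{itemize}
\item $C_u$ to $C_{u+1}$ with weight $D/p$;
\item $C_u$ to itself with weight $-(q+1/q)D/p$;
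\item $C_u$ to $C_\circ$ with weight $f_u(0)$, which is nonzero only for $u=0$ and $u=-1$.
\end{itemize}
Ring agents have threshold $D/2$, and starter agents have threshold $2D$.

\begin{example}
For $p=1/2$, consecutive ring blocks attract each other with weight $2D$, and each repels itself with weight $5D$. Although the ring has no preferred direction, a pulse moves around it by one block per round.
\end{example}

\paragraph{The gates.}
Given a program, take blocks $B_{j,i}$ for $j\in\mathbb Z/4\mathbb Z$ and $1\le i\le s$. We call $j$ the \emph{layer}. Join $B_{j,i}$ to itself with weight $6D$, and to $B_{j-1,i'}$ with weight $D$ for each $i'\in I_i$. Initially, $B_{0,i}$ holds $z^0_i$ and the other layers hold $0$.

\emph{Phase} $r\ge1$ consists of the rounds $(r-1)\ell\le t<r\ell$. During phase $r$, block $B_{j,i}$ has the following role, plan and signal.
\[
\begin{array}{c|c|c|c}
j\bmod4&\text{role}&\text{plan}&\text{signal }f(t)\\\hline
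r&\text{evaluate}&z^r_i&-(\rho_i-\frac12)D\\
r-1&\text{hold}&z^{r-1}_i&-5D\\
r-2,\ r-3&\text{reset}&0&-11D
\end{array}
\]
Each signal is $L$-periodic. Every gate agent has threshold $0$ and her own copy of the clock. If a block of that clock has coefficient $x$ in the expansion \eqref{signal} of her signal, she is tied to $\lfloor|x|\rfloor$ of its agents, with the sign of $x$. Thus each clock agent has at most one tie outside her clock. Note that the network is built without running the program.

\begin{lemma}\label{signed}
In this signed network, $h_t(a)\ge D/3$ if $\sigma_t(a)=1$, and $h_t(a)\le-D/3$ if $\sigma_t(a)=0$. All degrees are $O(D/(pq))$ and all variances are $O(D)$, with absolute implied constants.
\end{lemma}

\begin{proof}
The score of an agent of $C_u$ is within $2$ of $f_u(t)-D/2$, allowing for rounding and for her outside tie. The score of a starter agent is at most $D+1-2D$. This settles the scores in the clocks.

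Consider phase $r$, and put $\epsilon=0.01$. A block planned $x$ in both phases $r-1$ and $r$ has $|y_t-x|\le\epsilon$ throughout phase $r$. Hence the holding layer is within $\epsilon$ of $z^{r-1}$. Also, $y_t\le\epsilon$ in layer $r+1$ and in every evaluating block that is planned $0$. For $r=1$, these facts follow from the initial profile. Up to a rounding error of $1/D$, the quantity $h_t/D$ satisfies the following bounds.
\[
\begin{array}{l|l}
\text{evaluate, plan }1&\ge\rho_i(1-\epsilon)-\rho_i+\frac12\ge0.48\\
\text{evaluate, plan }0&\le6\epsilon+(\rho_i-1+2\epsilon)+2\epsilon-\rho_i+\frac12=-0.4\\
\text{hold, plan }1&\ge6(1-\epsilon)-5=0.94\\
\text{hold, plan }0&\le6\epsilon+4-5=-0.94\\
\text{reset}&\le6+4-11=-1
\end{array}
\]
This settles the scores of the gates.

A gate signal has absolute value at most $11D$ and at most four jumps per period. So its coefficients have absolute value at most $11D$, except for at most four ring coefficients, which are bounded by $22D/p$. Their absolute values sum to $O(D/p)$. The degree bound follows.

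Finally, $y_t(C_u)=p\sum_{0\le t'<t,\ t'\equiv u}q^{t-1-t'}\le2p$. Either $y_t(C_u)\le2pq$, or the term $t'=t-1$ is present and $1-y_t(C_u)\le q$. Thus each neighbor in a ring block contributes at most $2pq$ to a variance. Each neighbor in a starter block contributes at most $q$, since $y_t(C_\circ)=q^t$. Every agent has $O(D/(pq))$ ring neighbors, $O(D/q)$ starter neighbors and $O(D)$ gate neighbors. Hence $v_t(a)=O(D)$.
\end{proof}

\paragraph{The unsigned network.}
We now remove the signs and thresholds, and add a mechanism that spreads the answer. Let $M$ be twice the maximum degree of the signed network, plus $10D$. By Lemma~\ref{signed}, there is an absolute constant $C_1\ge1$ such that
\[
\Delta_0=\lceil C_1D/(pq)\rceil\ge5M.
\]
We use the previous section with the degree bound $\Delta_0$, so that $T=\Delta_0^2\ge L$. Put $\lambda=\ell+3T$. The network $N_0$ is built in three steps.
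\begin{description}
\item[Doubling.] Replace each agent $a$ by two \emph{workers} $a^+$ and $a^-$. The former has the initial belief and plan of $a$, and the latter has their complements. A positive tie $ab$ becomes $a^+b^+$ and $a^-b^-$. A negative tie becomes $a^+b^-$ and $a^-b^+$. Call the result a \emph{machine}, and take $2M$ disjoint machines.
\item[Chain.] Take groups $H_0,\dots,H_\lambda$, followed by one further group for each worker. Group $H_i$ consists of two $M$-cliques $H_i^0$ and $H_i^1$, which initially hold $0$ and $1$ respectively. Consecutive groups are completely tied to each other.

Suppose that $a$ has $d^+$ positive and $d^-$ negative ties. Tie each copy of $a^+$ to $\alpha^0$ agents of $H^0_i$ and $\alpha^1$ agents of $H^1_i$, where $H_i$ is her own group and
\[
\alpha^1-\alpha^0=d^+-d^--2\theta_a,\qquad\min(\alpha^0,\alpha^1)=d^++d^-+3.
\]
For $a^-$, exchange $\alpha^0$ and $\alpha^1$.
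\item[Readout.] Place an $(M-1-D)$-regular bipartite graph between $H_0^0$ and $H_0^1$. Assign a different machine to each agent of $H_0$. In that machine, tie her to $D$ workers in each of the four blocks $B^+_{j,\mathrm{acc}}$ and each of the four blocks $B^-_{j,\mathrm{rej}}$.
\end{description}
The network $N_0$ is connected, and its degrees are at most $5M\le\Delta_0$. For fixed $p$ and $D$, it has $O(s)$ agents.

Suppose that the program accepts at step $r_0$, and put $t_0=(r_0-1)\ell$. We extend the plan of the workers to the chain as follows.
\begin{itemize}
\item Every $H_i^1$ is planned $1$.
\item Every $H_i^0$ is planned $0$ for $t<t_0+i$, and $*$ afterwards. The one exception is that $H_0^0$ is planned $1$ for $t\ge t_0+\ell$.
\end{itemize}
From round $t_0+\lambda$ on, we replace the plans of all agents by $*$. We also allow programs in which $\mathrm{acc}$ and $\mathrm{rej}$ are always $0$, and for these we put $t_0=\infty$.

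\begin{lemma}\label{robust}
Let $D=\lceil C_2\ln(1/(pq))\rceil$, where $C_2$ is a sufficiently large absolute constant. Then this plan is robust for the degree bound $\Delta_0$.
\end{lemma}

\begin{proof}
Let $t<t_0+\lambda$. In the ideal evolution, the groups $H_i$ with $i>\lambda$ still have their initial values. Consider a worker $a^+$, and ignore her readout tie if she has one. The number of her neighbors with $Y_t=1$, minus half her degree, has mean
\[
\sum_{b\sim a}\varepsilon_{ab}y_t(b)+d^-+\alpha^1-\frac{d^++d^-+\alpha^0+\alpha^1}2=h_t(a).
\]
Up to a constant, it is a sum of independent indicators with total variance $v_t(a)$. The same holds for $a^-$ with $0$ and $1$ exchanged. A readout tie changes a surplus by only $1/2$. By Lemma~\ref{signed} and Bernstein's inequality, the surplus of a worker is below $40$ with probability $e^{-\Omega(D)}$.

Next let $i\ge1$, and consider an agent of $H_i^x$ who is planned $x$. Her own clique and the adjacent cliques $H_{i\pm1}^x$ have $Y_t=x$. For $x=0$, this uses $t\le t_0+i-1$. She has at most one worker neighbor, so her surplus is at least $(M-2)/2$.

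An agent of $H_0^1$ is supported by her own clique, by $H_1^1$, and by her $4D$ neighbors in the blocks $B^-_{j,\mathrm{rej}}$. Her surplus is therefore at least $D/2$. For $t<t_0$, the symmetric count applies to $H_0^0$.

Finally, consider an agent of $H_0^0$ at a time $t\ge t_0+\ell$. Her neighbors in $H_0^1$, $H_1^1$ and the blocks $B^-_{j,\mathrm{rej}}$ alone would give her the surplus $-D/2$. In addition, each of her $D$ neighbors in the holding block $B^+_{j,\mathrm{acc}}$ has $Y_t=1$ independently with probability at least $0.99$. So her surplus is below $40$ with probability $e^{-\Omega(D)}$.

All implied constants are absolute, and $\ln\Delta_0\le\ln(2C_1D)+D/C_2$. Hence all these probabilities are at most $\Delta_0^{-20}$ when $C_2$ is large.
\end{proof}

Fix this value of $D$. Then $\Delta_0\le C\ln(1/(pq))/(pq)$ for an absolute constant $C\ge2$. From now on, assume that
\begin{equation}\label{range}
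\Delta\ge2\qquad\text{and}\qquad p(1-p)\ge C\,\frac{\ln\Delta}{\Delta}.
\end{equation}
This gives $\ln(1/(pq))\le\ln\Delta$, and therefore $\Delta_0\le\Delta$. We can now prove the main result.

\begin{theorem}\label{main}
Fix $p$ and $\Delta$ satisfying \eqref{range}, and a language $\mathcal L$ in PSPACE. There is a deterministic polynomial-time algorithm that converts a word $x$ into a connected undirected network with degrees at most $\Delta$, together with an initial profile, such that the following holds. With probability at least $1-2^{-|x|-2}$, random asynchronous evolution converges to the consensus $1$ if $x\in\mathcal L$, and to the consensus $0$ if $x\notin\mathcal L$.

If $p$ is rational, then \textup{\textsc{Prediction}}$(p,\Delta)$ is PSPACE-complete.
\end{theorem}

\begin{proof}
Convert $x$ into a program with $s$ coordinates, and build $N_0$. The construction depends on $p$ through finitely many fixed integers. Output the $6\Delta_0^2\kappa$-sparse cover given by Lemma~\ref{cover}(i). Its size $n$ is polynomial in $s$ and $\kappa$. So we can choose $\kappa=O(s+|x|)$ with
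\[
n(2^s+3)2^{-\kappa}\le2^{-|x|-2}.
\]
We use the names of the parts of $N_0$ for their preimages in the cover.

Suppose that the program accepts. Let $J$ be the least integer with $(J-1)T\ge t_0+\ell$. Then $(J+1)T<t_0+\lambda$ and $J+1\le2^s+3$. By Lemmas~\ref{robust} and~\ref{reliable}, properties (a)--(c) hold with the required probability.

Let $S=H_0\cup\bigcup_{i\ge1}H_i^1$. This set is planned $1$ throughout epoch $J-1$. For an agent of $H_0$, the neighbors in $S$ outnumber the others by $2M-2-9D\ge80$. For any other agent of $S$, they do so by at least $M-2\ge80$. By Lemma~\ref{lock}, all of $S$ holds $1$ in the final equilibrium.

Suppose that all of $H_{i-1}$ holds $1$ in this equilibrium, and consider an agent of $H_i^0$. At least half of her neighbors in $H_{i+1}$ hold $1$, if that group exists. So her neighbors holding $1$ outnumber the others by at least $2M-(M-1)-1=M$, and she holds $1$. By induction, the whole chain holds $1$. Every worker has at least two more neighbors in the chain than outside it, so she holds $1$ as well.

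If the program rejects, the plan and the argument are the same after exchanging $0$ with $1$, the workers $a^+$ with $a^-$, and $\mathrm{acc}$ with $\mathrm{rej}$. This proves the first assertion, and with it PSPACE-hardness.

For rational $p$, simulating the evolution until it converges is a probabilistic polynomial-space algorithm for \textsc{Prediction}$(p,\Delta)$. Probabilistic polynomial space equals PSPACE, even with no time bound \cite{BCP}.
\end{proof}

The same construction gives an exponential lower bound on the convergence time.

\begin{theorem}\label{slow}
Fix $p$ and $\Delta$ satisfying \eqref{range}. There is $\gamma=\gamma(p)>0$ such that, for arbitrarily large $n$, some connected undirected network with $n$ agents and degrees at most $\Delta$ has an initial profile with
\[
\Pr(\tau\le2^{\gamma n})\le2^{-\gamma n}.
\]
\end{theorem}

\begin{proof}
Build $N_0$ from the program whose two coordinates start at $0$ and copy themselves. Take a $6\Delta_0^2\kappa$-sparse cover from Lemma~\ref{cover}(ii). Then $n=O(\kappa)$, with a constant depending only on $p$. Also $n>\kappa$, by sparsity, since all degrees exceed $3$. Put $J=\lfloor2^{\kappa/3}\rfloor$. For large $\kappa$, properties (a)--(c) fail with probability at most $2^{-\kappa/3}$.

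Suppose that they hold and that $\tau\le JT$. Then every $m_a(X_t)$ is constant during epoch $J$. But each worker from a ring block is planned both $0$ and $1$ in that epoch. By (b), all these workers have $(a,J)\in Z$. They induce a graph of minimum degree at least $4$, contrary to (a). Hence $\tau>JT\ge2^{\kappa/3}$.
\end{proof}

\section{Related Work}

The random asynchronous model and its almost sure convergence are taken from \cite{Zhou}, which allows directed ties and gives no bound on the time or on the complexity of prediction. Our hardness results carry over to that more general setting.

The closest work on the dynamics is by Penna and Viennot \cite{PV}. They showed that the number of disagreeing ties decreases in expectation in every round when $p<1/\Delta$. We use their drift computation in Theorem~\ref{fast}. Lemma~\ref{window}, which uses a resampling identity in the style of Russo's formula, is what allows $p\Delta$ to be unbounded. Their lower bound concerns complete bipartite graphs, and is $\exp(\Omega(n^{1-3\alpha}))$ for $p=n^{-\alpha}$ with $\alpha<1/3$. Their rule differs slightly from ours, since an agent does not count her own vote. However, the proof of Theorem~\ref{slow} uses only \eqref{clear}, which both rules satisfy. It therefore gives exponential time in their model for $p=\Delta^{-\alpha}$, for every $0<\alpha<1$ and all large $\Delta$, as they asked. We do not settle their other question, on the threshold as a function of $n$.

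The closest work on complexity is by Goles, Montealegre, Salo and T\"orm\"a \cite{GMST}. They proved PSPACE-completeness on undirected networks of bounded degree when a periodic update schedule is part of the input. Gates controlled by private clocks appear in their proof, and so does a chain of cliques that spreads the answer. Their clocks are driven by the schedule, whereas ours must run under independent activations. Chistikov, Lisowski, Paterson and Turrini \cite{CLPT} proved PSPACE-completeness for synchronous evolution on directed networks, using the standard doubling of agents. On lattices, synchronous prediction is P-complete in dimension three and above \cite{Moore}, and a recent preprint extends this to dimension two \cite{MR}.

Several other ingredients are classical. Representing a signal by a bundle of unreliable units goes back to von Neumann \cite{vN}. Using a multiphase clock to give a direction to symmetric couplings goes back to Goto's parametron \cite{Goto}. The component-growth step in Lemma~\ref{reliable} is the bootstrap percolation argument of Aizenman and Lebowitz \cite{AL}.

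\section{Conclusion}

We studied where random asynchronous majority evolution ends, on undirected networks with degrees at most $\Delta$ and a common activation probability $p$. The results are the following.
\begin{itemize}
\item If $p(1-p)\ge C(\ln\Delta)/\Delta$, then the final consensus can encode the answer to any PSPACE problem. For fixed rational $p$ in this range, prediction is PSPACE-complete.
\item In the same range, with $p$ and $\Delta$ fixed, convergence can take $2^{\Omega(n)}$ rounds.
\item If $p\le c(\ln\Delta)^{1/3}/\Delta$, then the expected convergence time is at most $n\Delta/(2p)$, and simulation predicts the outcome efficiently.
\end{itemize}
The hardness results concern specially constructed networks and initial profiles, and we have not optimized the constants. The exact order of the transition between $(\log\Delta)^{1/3}/\Delta$ and $(\log\Delta)/\Delta$ remains open. So does the complexity of prediction when $1-p$ is positive but much smaller than $(\log\Delta)/\Delta$.

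\end{document}
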